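# A Randomized Target Level Method with Polynomial Weak Subdifferential Oracle Complexity for Global Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be any $L$-Lipschitz function on a convex body of diameter $d$ in $\mathbb R^n$, with $L$ known, and let an oracle return its whole weak subdifferential at a given point. We give a randomized target level method that returns a point certified to be within $\varepsilon Ld$ of the global minimum value. In expectation it uses $O(n\varepsilon^{-1}\log(2/\varepsilon))$ weak subdifferentials and polynomially many function values. It needs neither convexity nor the optimal value, and the replies may be rounded. On a Euclidean ball, deterministic methods need exponentially many calls for small $\varepsilon$, and so do randomized methods that can only test individual weak subgradients. With rounded replies and $n\ge2$, order $1/\varepsilon$ weak subdifferentials are necessary unless exponentially many values are used. All bounds count oracle calls, not arithmetic operations.

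*2020 Mathematics Subject Classification.* 90C26, 90C60, 49J52, 65K05.

*Keywords.* Weak subgradient, global optimization, target level, oracle complexity, randomized algorithm.

## 1. Introduction

This paper concerns the global minimization of a Lipschitz function, possibly nonconvex and nonsmooth, over a convex body $S\subset\mathbb R^n$ such as a box.

For a convex objective, a subgradient gives a minorant on all of $S$. By Grünbaum's inequality [10], a cut through the centroid removes a constant fraction of the candidate minimizers. Hence $O(n\log(1/\varepsilon))$ subgradients suffice for relative error $\varepsilon$ (see [4, 17]). An unknown optimal value can be replaced by a target level [9, 16, 19].

For a nonconvex objective, Clarke subgradients give only local information. Any method based on local information, randomized or not, needs exponentially many calls in $n$ to approximate the global minimum [17]. This includes methods that build conic minorants from function values and a Lipschitz constant [18]; see [2, 24] for instance-dependent bounds. Polynomial bounds are known for the weaker goal of Goldstein stationarity [23], where randomization is essential [7, 11, 13].

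The weak subgradients of Azimov and Gasimov [1] restore global minorants by replacing supporting hyperplanes with supporting cones (see also [12, 21]). Dinc Yalcin and Kasimbeyli [6] built a subgradient method on them, and Dinc Yalcin [5] combined it with a path based target level rule. The analysis in [5] assumes $f(z)-f(x)\ge f'(x;z-x)$ and leaves the weakening of this assumption open. Its stepsize also requires a weak subgradient $(v,c)$ with $c\operatorname{diam}S<f(x)-\ell$, where $\ell$ is the target level. Such a pair gives $\langle v,z-x\rangle<0$ whenever $f(z)\le\ell$, so it cannot exist when $x$ lies in the convex hull of that level set. The question behind the method therefore remains: do weak subdifferentials contain enough information to avoid exhaustive search on a general nonconvex problem?

We answer this question affirmatively. Theorem 1 shows that $O(n\varepsilon^{-1}\log(2/\varepsilon))$ weak subdifferentials and $O(n^3\varepsilon^{-3}\log^2(2/\varepsilon))$ function values suffice in expectation for every function with a given Lipschitz constant. To our knowledge, no subexponential bound was known for this oracle. Four lower bounds on the ball delimit the result:

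- Deterministic methods must query an $\varepsilon$-net, even with exact replies.
- Randomized methods that only evaluate $f$ and test individual pairs $(v,c)$ need exponentially many calls for small $\varepsilon$.
- With rounded replies and $n\ge2$, the factor $1/\varepsilon$ is necessary unless exponentially many values are used.
- No bound on the total number of calls can be independent of $n$.

The main step is a substitute for Grünbaum's inequality that needs no convexity. It says that the conic supports at a point drawn with density proportional to $(f-\ell)^{-2n}$ exclude any given candidate with substantial probability. Its proof is a weighted form of Riesz's rising sun argument [20]. This density cannot be sampled efficiently in general, but approximate equilibrium along rays through the remaining candidates is enough. We obtain it with the ray moves of Gilks, Roberts and George [8]. The use of entropy decrease to obtain approximate stationarity without mixing follows the idea of [3].

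Section 2 fixes the oracle model. Section 3 presents the method and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Throughout, $S\subset\mathbb R^n$ is convex and compact with nonempty interior, $\|\cdot\|$ is the Euclidean norm, and $P_S$ is the projection onto $S$. We write $f^*=\min_S f$. A point $x\in S$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$.

### 2.1. Weak Subdifferentials

**Definition 1** ([1]). A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a *weak subgradient* of $f$ at $x\in S$ if
$$f(z)\ge f(x)+\langle v,z-x\rangle-c\|z-x\|\qquad\text{for all }z\in S.\tag{1}$$
The set of these pairs is the *weak subdifferential* $\partial^w_Sf(x)$.

Dividing lengths by $d$ and values by $Ld$ gives the following normalization. It is the only assumption on $f$ in Section 3.

**Assumption 1.** The function $f$ is $1$-Lipschitz on $S$, and $\operatorname{diam}S\le1$.

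The extension $F=f\circ P_S$ is then $1$-Lipschitz on $\mathbb R^n$. The first lemma turns a bound along one ray into a weak subgradient. It is a quantitative form of the relation between weak subgradients and radial epiderivatives studied in [12].

**Lemma 1.** *Let Assumption 1 hold, and let $x\in S$, $\|u\|=1$ and $\sigma\ge0$. Suppose that $F(x+tu)\ge f(x)-\sigma t$ for $0\le t\le1$. Then, for every $\theta>0$,*
$$\Big(\frac{u}{2\theta},\ \sigma+\theta+\frac1{2\theta}\Big)\in\partial^w_Sf(x).$$

*Proof.* Write $z\in S$ as $x+te$ with $\|e\|=1$ and $0\le t\le1$. Then $f(z)\ge f(x)-\sigma t-t\|e-u\|$, and
$$\|e-u\|\le\theta+\frac{\|e-u\|^2}{4\theta}=\theta+\frac{1-\langle e,u\rangle}{2\theta}.$$
Substitution gives (1). □

The second lemma shows how a nearby decrease can hide a distant one.

**Lemma 2.** *Let $f\le g$ on $S$ and $f(x)=g(x)$. Suppose that, for every $z\in S$ with $f(z)<g(z)$, there is $\tau\in(0,1]$ such that*
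$$g(x+\tau(z-x))-g(x)\le\tau\,(f(z)-f(x)).\tag{2}$$
*Then $\partial^w_Sf(x)=\partial^w_Sg(x)$.*

*Proof.* Every weak subgradient of $f$ at $x$ is one of $g$. Conversely, let $(v,c)\in\partial^w_Sg(x)$. Inequality (1) holds wherever $f=g$. For any other $z$, apply (1) to $g$ at $x+\tau(z-x)$, use (2), and divide by $\tau$. □

### 2.2. Oracles and Rounding

A method knows $S$ and chooses query points adaptively. An exact *value call* at $x$ returns $f(x)$, and an exact *subdifferential call* returns $\partial^w_Sf(x)$. At *precision* $\eta>0$ the replies are instead
$$\tilde f(x)=\eta\lfloor f(x)/\eta\rfloor,\qquad W(x)=\partial^w_Sf(x)\cap\big(\eta\mathbb Z\cap[-1/\eta,1/\eta]\big)^{n+1}.$$
Thus $W(x)$ is a finite list of true weak subgradients. Exact replies determine rounded ones, so an upper bound at finite precision also holds for exact oracles.

Query points are exact real vectors. As usual in oracle complexity [17], computation between calls is not counted.

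## 3. Weak Subdifferential Method with Target Levels

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in S$$
under Assumption 1. Fix $0<\varepsilon<1$ and a precision $\eta\le\varepsilon/(80n)$.

The method works in phases. Each phase has a target level $\ell$ and a tolerance $\delta\in(\varepsilon/10,1/5]$, so that
$$\eta\le\frac{\delta}{8n}.\tag{3}$$
Within a phase, define
$$h=\max\{f-\ell-\delta,\ \delta\},\qquad \tilde h=\max\{\tilde f-\ell-\delta,\ \delta\},\qquad N=\Big\lceil\frac{32n}{\delta}\ln\frac2\delta\Big\rceil .$$
The method uses three operations.

A *ray step* from $x$ with *pivot* $y\in S\setminus\{x\}$ sets $e=(x-y)/\|x-y\|$ and $R=\max\{s:y+se\in S\}$. It replaces $x$ by $y+se$, where $s\in(0,R]$ is drawn with density proportional to
$$s^{n-1}\,\tilde h(y+se)^{-2n}.\tag{4}$$

A *scan* from $x$ towards $y$ sets $u=(y-x)/\|y-x\|$ and evaluates $\tilde f$ at $z_i=P_S(x+i\delta u)$ for $i=0,\dots,\lceil1/\delta\rceil$. It *succeeds* at $z_i$ if $\tilde f(z_i)<\ell+3\delta$.

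The *cut* at $x$ retains the points $z$ that satisfy
$$\tilde f(x)+\langle v,z-x\rangle-c\|z-x\|\le\ell\qquad\text{for all }(v,c)\in W(x).\tag{5}$$
Since $\tilde f\le f$, every $z\in S$ with $f(z)\le\ell$ is retained.

---

**Algorithm 1.** Sampling a query point for a candidate set $Y\subset S$

1. Draw $J$ uniformly from $\{0,\dots,N-1\}$ and $x$ uniformly from $S$.
2. Repeat $J$ times: draw a new pivot uniformly from $Y$ and apply a ray step to $x$.
3. Return $x$.

---

**Algorithm 2.** Weak subdifferential method with target levels

1. Choose $\hat x\in S$. Set $U=\tilde f(\hat x)+1$ and $\delta=1/5$.
2. If $10\delta\le\varepsilon$, return $\hat x$. Otherwise set $\ell=U-\frac{13}{2}\delta$ and $Y=S$.
3. If $\operatorname{vol}Y<\delta^n\operatorname{vol}S$, go to Step 7.
4. Draw $x$ by Algorithm 1. Independently, draw $y$ uniformly from $Y$.
5. Scan from $x$ towards $y$. If the scan succeeds at $z_i$, set $\hat x=z_i$ and $U=\ell+4\delta$, and go to Step 7.
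6. Obtain $W(x)$, remove from $Y$ the points that violate (5), and go to Step 3.
7. Replace $\delta$ by $3\delta/4$ and go to Step 2.

---

The event $x=y$ has probability zero wherever it could occur.

For the analysis, we associate with each $y\in S$ the set
$$V_y=\{x\in S:\ h(y+\tau(x-y))\ge\tau h(x)\text{ for all }\tau\in[0,1]\}.$$
Thus $x\in V_y$ when the segment from $(y,0)$ to $(x,h(x))$ stays below the graph of $h$. Such a point either leads to a better record or excludes $y$.

**Lemma 3.** *Let $x\in V_y\setminus\{y\}$, and suppose that the scan from $x$ towards $y$ fails. Then some $(v,c)\in W(x)$ with $\|v\|+c\le6/\delta$ satisfies*
$$\tilde f(x)+\langle v,y-x\rangle-c\|y-x\|\ge\ell+\delta/4 .$$

*Proof.* Put $s=\|y-x\|$ and $u=(y-x)/s$. Since the scan fails, $F(x+tu)\ge\ell+2\delta$ for $0\le t\le1$. In particular, $h=f-\ell-\delta$ on the segment $[x,y]$. The condition $x\in V_y$ now gives
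$$F(x+tu)\ge f(x)-t\,h(x)/s\qquad(0\le t\le s).$$
This also holds for $s\le t\le1$, where the right side is at most $\ell+\delta$.

Since $F$ is $1$-Lipschitz, Lemma 1 applies with $\sigma=\min\{1,h(x)/s\}$ and $\theta=\delta/4$. It gives the weak subgradient $v_0=2u/\delta$, $c_0=\sigma+\delta/4+2/\delta$, for which
$$f(x)+\langle v_0,y-x\rangle-c_0s=f(x)-(\sigma+\delta/4)s\ge\ell+3\delta/4 .$$

Choose $v\in(\eta\mathbb Z)^n$ with $\|v-v_0\|\le\sqrt n\,\eta$, and round $c_0+\sqrt n\,\eta$ up to a number $c\in\eta\mathbb Z$. Then $(v,c)$ is still a weak subgradient. Both $\|v\|$ and $c$ are at most $3/\delta\le1/\eta$, so $(v,c)\in W(x)$. Replacing $f(x),v_0,c_0$ by $\tilde f(x),v,c$ lowers the last displayed expression by at most $(2\sqrt n+2)\eta\le\delta/2$. □

The next lemma takes the place of Grünbaum's inequality. Its bound does not depend on $n$.

**Lemma 4.** *From any starting point, a ray step with pivot $y$ lands in $V_y$ with probability at least $\delta/4$.*

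*Proof.* On the ray in question, write $h(s)=h(y+se)$ for $0\le s\le R\le1$. Define
$$\varphi(s)=\Big(\frac{s}{h(s)}\Big)^{2n},\qquad \Phi(s)=\max_{0\le t\le s}\varphi(t),\qquad V=\{s\in(0,R]:\varphi(s)=\Phi(s)\}.$$
For $s>0$, we have $y+se\in V_y$ exactly when $s\in V$.

Both $\varphi$ and $\Phi$ are Lipschitz. The function $\Phi$ is locally constant outside $V$. Since $h\ge\delta$ and $|h'|\le1$, almost everywhere on $V$ we have
$$\Phi'=\varphi'\le2n\,\varphi\cdot\Big(\frac1s+\frac1\delta\Big).$$

Let $\omega(s)=s^{n-1}h(s)^{-2n}=\varphi(s)s^{-n-1}$. We integrate by parts. The boundary term at $0$ vanishes because $\Phi(s)\le(s/\delta)^{2n}$, and the one at $R$ is negative. Hence
$$\int_0^R\omega\,ds\le\int_0^R\Phi\,s^{-n-1}ds\le\frac1n\int_0^R\Phi'\,s^{-n}ds\le2\int_V\Big(1+\frac s\delta\Big)\omega\,ds\le\frac3\delta\int_V\omega\,ds .$$

Finally, $\tilde h\le h\le\tilde h+\eta$ and (3) give $1\le(h/\tilde h)^{2n}\le\exp(1/4)<4/3$. The weight (4) therefore lies between $\omega$ and $4\omega/3$, and $V$ has probability at least $\frac34\cdot\frac\delta3$. □

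Lemma 4 concerns a point chosen with knowledge of $y$. To exclude many candidates at once, we need a point chosen independently of $y$. An entropy estimate provides it.

Let $\pi$ be the probability measure on $S$ with density proportional to $\tilde h^{-2n}$, and let $p_0$ be the uniform distribution on $S$. If $x$ has law $p$, let $pK_y$ denote its law after a ray step with pivot $y$. We write $D(\cdot\|\cdot)$ for relative entropy and set $H(p)=D(p\|\pi)\ge0$.

**Lemma 5.**

(a) *If $p$ has a bounded density and $y\in S$, then $H(pK_y)\le H(p)$ and*
$$p(V_y)\ge\frac\delta8-\big(H(p)-H(pK_y)\big).$$

(b) *$H(p_0)\le N\delta/16$.*

(c) *Let $Y\subset S$ have positive volume. If $x$ is returned by Algorithm 1 and $y$ is an independent uniform point of $Y$, then $\Pr(x\in V_y)\ge\delta/16$.*

*Proof.* (a) In polar coordinates about $y$, (4) is the conditional law of the radius under $\pi$, given the direction. So if $\rho=dp/d\pi$, the density $\rho_y=d(pK_y)/d\pi$ is the conditional expectation of $\rho$ given the direction. In particular, $\rho_y$ obeys the same upper bound as $\rho$, and $\int\rho\ln\rho_y\,d\pi=\int\rho_y\ln\rho_y\,d\pi$. Using $-\ln t\ge2(1-\sqrt t)$, we obtain
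$$H(p)-H(pK_y)=\int\rho\ln\frac{\rho}{\rho_y}\,d\pi\ge\int(\sqrt\rho-\sqrt{\rho_y})^2\,d\pi .$$
Now integrate $\rho_y\le2\rho+2(\sqrt\rho-\sqrt{\rho_y})^2$ over $V_y$. The left integral is at least $\delta/4$ by Lemma 4, which gives the claim.

(b) We have $\sup\tilde h/\inf\tilde h\le1+(1+\eta)/\delta\le2/\delta$. Hence $dp_0/d\pi\le(2/\delta)^{2n}$, and $H(p_0)\le2n\ln(2/\delta)\le N\delta/16$.

(c) Let $\mu$ be the uniform distribution on $Y$, and put $p_{j+1}=\int p_jK_y\,d\mu(y)$. By (a) and the convexity of $H$,
$$\int p_j(V_y)\,d\mu(y)\ge\frac\delta8-\big(H(p_j)-H(p_{j+1})\big).$$
Average over $j=0,\dots,N-1$ and apply (b). □

We can now prove convergence and bound the number of calls.

**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon<1$, and let $0<\eta\le\varepsilon/(80n)$. Algorithm 2 terminates with probability one, and its output is always an $\varepsilon$-solution. The expected number of subdifferential calls is at most*
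$$\frac{640}{\varepsilon}\Big(n\ln\frac{10}{\varepsilon}+2\Big).$$
*The expected number of value calls is $O\big(n^3\varepsilon^{-3}\ln^2(2/\varepsilon)\big)$, with an absolute constant.*

*Proof.* We first show that, at every visit to Step 2,
$$U-10\delta\le f^*\le f(\hat x)\le U.\tag{6}$$
This holds initially, because $f^*\ge f(\hat x)-1$.

If a phase ends with a successful scan, the new record has value below $\ell+3\delta+\eta\le\ell+4\delta$. Both $U$ and $10\delta$ then decrease by $5\delta/2$, so (6) persists.

If the phase ends in Step 3, then $f^*>\ell-\delta$. Otherwise, for a minimizer $x^*$, the set $x^*+\delta(S-x^*)$ would lie in $\{f\le\ell\}\subset Y$, and its volume is $\delta^n\operatorname{vol}S$. Since $\ell-\delta=U-10\cdot\frac34\delta$, (6) again persists. Thus any output is an $\varepsilon$-solution.

Next, fix a phase and let $T$ be the number of executions of Step 4. For the $k$-th execution, given $Y$ and $x$, define two fractions of the volume of $Y$:

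- $a_k$ is the fraction of points $y$ for which the scan from $x$ succeeds;
- $b_k$ is the fraction of points that violate (5).

By Lemmas 3 and 5(c), the expectation of $a_k+b_k$, conditional on the history before this execution, is at least $\delta/16$.

A phase has at most one successful scan, so $\mathbb E\sum_{k\le T}a_k\le1$. Every cut that is followed by another execution leaves volume at least $\delta^n\operatorname{vol}S$. Therefore
$$\sum_{k<T}b_k\le-\sum_{k<T}\ln(1-b_k)\le n\ln(1/\delta),$$
also when $T=\infty$. The last execution adds at most $1$. It follows that
$$\mathbb E\,T\le\frac{16}{\delta}\big(n\ln(1/\delta)+2\big).\tag{7}$$
The tolerances of the phases form a geometric sequence with ratio $3/4$, and all exceed $\varepsilon/10$. Hence $\sum1/\delta\le40/\varepsilon$. This proves termination and the first bound.

It remains to count value calls. To perform a ray step, divide $[0,R]$ into $\lceil8n/\delta\rceil$ equal intervals and record $\tilde h$ at one point of each. Within an interval, $\tilde h$ differs from the recorded value by at most $\delta/(8n)+\eta\le\delta/(4n)$. Substituting the recorded values in (4) changes the weight by a factor between $\exp(-1/2)$ and $\exp(1/2)$. Rejection sampling from the substituted weight is therefore exact and needs fewer than three proposals in expectation.

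A ray step thus costs $O(n/\delta)$ values in expectation, and Steps 4–6 cost $O(Nn/\delta)$. Multiplying by (7) and summing over the phases gives the second bound. □

Algorithm 2 samples from $Y$ and measures its volume. Cutting plane methods of abstract convexity [21] instead solve a master problem over the current minorants. We show next that an arbitrary feasible point of such a problem is enough.

In each phase, fix a set $Z\subset S$ of at most $(90/\delta^2)^n$ points such that every point of $S$ is within $\delta^2/30$ of $Z$. A maximal separated set has this property. Put $m=\lceil16\delta^{-1}\ln(2|Z|)\rceil$. Keep a list of pivots, initially empty. Let $p$ be the law obtained from $p_0$ by ray steps with the listed pivots, in order. Replace Steps 3–6 by repetitions of the following round.

(i) Draw $m$ independent points from $p$, and call both oracles at each.

(ii) Solve the *master problem*: find any $w\in S$ that satisfies (5) for all $m$ points. If there is none, go to Step 7.

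(iii) Let $y\in Z$ be nearest to $w$, and scan from all $m$ points towards $y$. If a scan succeeds, update $\hat x$ and $U$ as in Step 5 and go to Step 7. Otherwise append $y$ to the list.

**Proposition 1.** *Under the hypotheses of Theorem 1, this variant returns an $\varepsilon$-solution with probability one, however $w$ is chosen. In expectation it solves $O(n\varepsilon^{-1}\ln(2/\varepsilon))$ master problems and makes a number of oracle calls polynomial in $n$ and $1/\varepsilon$.*

*Proof.* An infeasible master problem implies $f^*>\ell$, so (6) persists.

Call a round *good* if its sample meets $V_y$ for every $y\in Z$ with $p(V_y)\ge\delta/16$. Given the past, a round is good with probability at least $1-|Z|\exp(-m\delta/16)\ge1/2$.

If a round appends $y$, then none of its sample points lies in $V_y$. Otherwise Lemma 3 would give a cone whose value at $w$ is at least $\ell+\delta/4-(6/\delta)(\delta^2/30)>\ell$, contrary to the choice of $w$. If the round is also good, then $p(V_y)<\delta/16$, and Lemma 5(a) shows that $H(p)$ falls by more than $\delta/16$.

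The entropy never increases. By Lemma 5(b), a phase therefore has at most $N+1$ good rounds. Its number of rounds is dominated by a sum of $N+1$ independent geometric variables of mean $2$, which has mean $O(N)$ and second moment $O(N^2)$. Round $j$ makes $O(mjn/\delta)$ calls in expectation. Summing over rounds and phases finishes the proof. □

**Remark 1.** These results do not give polynomial running time. Deciding whether $(0,0)\in\partial^w_Sf(x)$ amounts to deciding whether $x$ is a global minimizer. The list $W(x)$ may also be exponentially long, and the master problem is nonconvex. What the results bound is the number of points at which conic supports are needed. The next section shows that the strength of the oracle does not by itself make this number small.

## 4. Lower Complexity Bounds

In this section $S$ is the unit ball, which changes the normalization of $\varepsilon$ by a factor of two. A method *solves the problem* if, for every $1$-Lipschitz $f$, it returns an $\varepsilon$-solution with probability at least $1/2$. Budgets are worst-case bounds. By Markov's inequality, Theorem 1 gives such budgets at the cost of a factor of four.

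The first proof is the classical argument for value oracles [17, 22]. The point is that it survives the addition of exact weak subdifferentials.

**Proposition 2.** *If a deterministic method with exact oracles solves the problem with at most $Q$ calls, then $Q+1\ge\varepsilon^{-n}$.*

*Proof.* Answer a call at $x$ as if the objective were $-\|\cdot-x\|$. Let $X$ consist of the query points and the output, and set $f=-\operatorname{dist}(\cdot,X)$. For $x\in X$ we have $f\ge-\|\cdot-x\|$, with equality near $x$. By Lemma 2, all the answers are correct for $f$. The output has value $0$, so the balls of radius $\varepsilon$ about $X$ must cover $S$. Comparing volumes gives the claim. □

The next two proofs share a construction. Let $g:S\to[0,\varepsilon]$ be a random $1$-Lipschitz function, let $y\in S$ be an independent random point, and put
$$f(z)=\min\{g(z),\ \|z-y\|-2\varepsilon\}.\tag{8}$$
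Then $f^*=-2\varepsilon$, and $f=g\ge0$ outside the open ball of radius $3\varepsilon$ about $y$. We compare the runs on $f$ and on $g$ with the same random seed. The run on $g$ is independent of $y$. If all its replies are also correct for $f$, and its output lies outside that ball, then the method fails on $f$.

A *test* takes a triple $(x,v,c)$ and reports whether $(v,c)\in\partial^w_Sf(x)$.

**Proposition 3.** *Let $n\ge2$. If a randomized method solves the problem with at most $Q$ exact value calls and tests in total, and no subdifferential calls, then*
$$Q+1\ge\tfrac12\,(192\sqrt\varepsilon)^{-(n-1)}.$$

*Proof.* We may assume $\varepsilon\le10^{-4}$, since the bound is trivial otherwise. We hide an exact one-dimensional minimizer by nested intervals, a device also used in [14].

Choose $r\le\varepsilon$ with $1/r$ an integer. Let $I_0=[0,r]$, and let $I_{k+1}$ be the second or the fourth fifth of $I_k$, according to independent fair coins. The intervals shrink to a point $\xi$ whose law has no atoms. Set $\psi=|I_k|/4$ at the endpoints of $I_k$ and $\psi(\xi)=0$. Interpolate linearly and extend with period $r$. All slopes of $\psi$ have absolute value $1$ or $1/3$.

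In (8), take $g(x)=\psi(\|x\|)$, and let $y$ be uniform in the ball of radius $1/4$ about the origin.

For fixed $x$, the value $g(x)$ is either zero or determined by finitely many coins, so it has countably many possible values. For a fixed seed, only countably many query points can therefore occur in runs on functions $g$. Almost surely none of them has norm in $\xi+r\mathbb Z$. At every other point of $S$, the function $g$ decreases with slope at least $1/3$ in a feasible radial direction. Hence, at every query point,
$$\|v\|+c\ge1/3\qquad\text{for all }(v,c)\in\partial^w_Sg(x).\tag{9}$$

Consider a test $(x,v,c)$ with $\|x-y\|\ge3\varepsilon$ whose answers for $f$ and $g$ differ. Then $(v,c)\in\partial^w_Sg(x)\setminus\partial^w_Sf(x)$. Write $v=\|v\|e$ with $\|e\|=1$, and put
$$\Lambda(z)=\langle v,z-x\rangle-c\|z-x\|.$$
We have $\Lambda\le\varepsilon$ on $S$, and $\Lambda(z)>-3\varepsilon$ at some $z$ with $\|z-y\|<3\varepsilon$. Since $z+e/2\in S$,
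$$\varepsilon\ge\Lambda(z+e/2)\ge\Lambda(z)+(\|v\|-c)/2 .$$
Thus $\|v\|\le c+8\varepsilon$, and (9) gives $c\ge1/7$.

Let $s=\|z-x\|\le2$ and $a=\max\{0,\langle e,z-x\rangle\}$. Then
$$-3\varepsilon<\Lambda(z)\le16\varepsilon-c(s-a).$$
So $s-a\le133\varepsilon$ and $s^2-a^2\le532\varepsilon$. It follows that $y$ is within $24\sqrt\varepsilon$ of the line $x+\mathbb Re$.

The event $\|x-y\|<3\varepsilon$ also puts $y$ within this distance of any line through $x$. Success therefore requires $y$ to be within $24\sqrt\varepsilon$ of one of $Q+1$ lines determined by the run on $g$. Let $\kappa_n$ be the volume of the unit ball, so that $\kappa_n\ge2\kappa_{n-1}/n$. For each line the probability is at most
$$\frac{2\kappa_{n-1}}{\kappa_n}(96\sqrt\varepsilon)^{n-1}\le(192\sqrt\varepsilon)^{n-1}.$$
A union bound completes the proof. □

**Remark 2.** For $M\ge3$, the convex set $\{(v,c)\in\partial^w_Sf(x):\|v\|+c\le M\}$ contains the ball of radius $1/2$ about $(0,2)$. Linear functions can therefore be approximately maximized over it with polynomially many tests [15]. An exponential bound consequently also holds for methods that obtain their weak subgradients in this way.

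**Proposition 4.** *Let $n\ge2$, and fix any precision $\eta>0$. If a randomized method solves the problem with at most $T$ subdifferential calls and $Q$ value calls at this precision, then*
$$T\ge\frac1{32000\,\varepsilon}\qquad\text{or}\qquad Q+1\ge\tfrac15(6\varepsilon)^{-n}.$$

*Proof.* We may assume $\varepsilon\le1/6$. Around each $j\in\mathbb Z^2$, draw a circle of radius $R_j$, where the radii are independent and uniform on $[1,2]$. Let $\Gamma$ be the union of the circles, and put $G(a)=\min\{1,\operatorname{dist}(a,\Gamma)\}$ for $a\in\mathbb R^2$.

The value $G(a)$ depends only on the radii with $\|j-a\|<3$, of which there are at most $36$. Hence
$$\Pr(G(a)\le t)\le72t\qquad(t>0).\tag{10}$$
Every point lies strictly inside the circle about its nearest lattice point. So every ray in the plane meets $\Gamma$ at a positive distance of at most $3$ from its origin.

Write $\bar x=(x_1,x_2)$. In (8), take $g(x)=rG(\bar x/r)$ with $0<r<\min\{\eta,\varepsilon\}$. Let $y$ be uniform in the product of the centered balls of radius $1/2$ in $\mathbb R^2$ and $\mathbb R^{n-2}$.

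*Choice of the scale.* All rounded values of $g$ are zero, and a subdifferential call has finitely many possible replies. For each seed, the possible subdifferential query points in runs on such functions $g$ therefore lie in a set of at most $M$ points, where $M$ depends only on $n,\eta,T$.

Choose $r$ uniformly from $10M^2$ values for which the intervals $[\varepsilon r,10r]$ are disjoint. With probability at least $9/10$, no distance $\|\bar x-\bar x'\|$ between possible query points lies in this interval. Condition on the seed and on such an $r$. In the first two coordinates, the possible query points then form clusters of diameter less than $\varepsilon r$, at mutual distances greater than $10r$. Fix a representative $a$ of each cluster, and write $G_a=G(\bar a/r)$.

*Independence.* If $\|\bar z-\bar x\|>3r$, there is a point $x+\tau(z-x)$ at which $g=0$, with
$$0<\tau\le3r/\|\bar z-\bar x\|.\tag{11}$$
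Since $g\ge0$, inequality (1) for $g$ at that point implies (1) at $z$. Hence $\partial^w_Sg(x)$ depends only on the radii with $\|j-\bar x/r\|<6$. Consequently, when the run on $g$ makes its first subdifferential call in a cluster, $G_a$ is independent of the earlier replies and still satisfies (10).

*Hiding the minimizer.* Suppose that $G_a\ge2\varepsilon$ and $\|\bar y-\bar a\|\ge22\varepsilon/G_a$. For every $x$ in the cluster, $f(x)=g(x)\ge rG_a/2$. Every $z$ with $f(z)<g(z)$ satisfies
$$\|\bar z-\bar x\|\ge18\varepsilon/G_a,\qquad f(z)-f(x)\ge-3\varepsilon .$$
The number $\tau$ in (11) then obeys $3\varepsilon\tau\le rG_a/2\le g(x)$, which gives (2). By Lemma 2, $f$ and $g$ have the same weak subdifferentials throughout the cluster.

Given $g$, the probability that some subdifferential reply in this cluster differs is therefore at most $\min\{1,(44\varepsilon/G_a)^2\}$. This bound equals $1$ when $G_a<2\varepsilon$, so it covers that case too. By (10), its expectation is at most
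$$\int_0^1 72\cdot\frac{44\varepsilon}{\sqrt t}\,dt<6400\,\varepsilon .$$

At most $T$ clusters are visited. Each value query, and the output, is within $3\varepsilon$ of $y$ with probability at most $(6\varepsilon)^n$. Hence
$$\tfrac12\le\tfrac1{10}+6400\,T\varepsilon+(Q+1)(6\varepsilon)^n,$$
which implies the claim. □

**Remark 3.** For fixed $n\ge4$ and $\varepsilon\to0$, Algorithm 2 uses $o(\varepsilon^{-n})$ values. Among finite-precision methods with such a value budget, its number of subdifferential calls on the ball is optimal in $\varepsilon$ up to the factor $\ln(1/\varepsilon)$.

Finally, we show that the dimension-free rate of the convex subgradient method has no counterpart here.

**Proposition 5.** *For every $Q$, there is a dimension $n$ in which no randomized method with exact oracles solves the problem for $\varepsilon=1/10$ with at most $Q$ calls in total.*

*Proof.* Put $m=Q+2$ and $K=20m$. For $1\le i\le m$, let
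$$t_i=\tfrac12K^{i-m},\qquad s_i=\tfrac12-\tfrac{i}{4m}.$$
Choose an integer $B>8m/t_1^2$, and let $n=B^{m-1}$. Set $J_1=\{1,\dots,n\}$, and let $J_{i+1}$ be a uniformly random subset of $J_i$ of size $|J_i|/B$. Define
$$f_k(x)=\min\Big\{0,\ \min_{i\le k}\,\min_{j\in J_i}\big(|x_j-t_i|-s_it_i\big)\Big\},\qquad f=f_m .$$
Then $f$ is $1$-Lipschitz and $f^*\le-1/8$.

For $i<m$, call $x$ *$i$-blind* if $|x_j|<t_1/2$ for all $j\in J_{i+1}$. At such a point, $f(x)=f_{i+1}(x)\in[-t_i/2,0]$. We claim that the weak subdifferentials of $f$ and $f_{i+1}$ also agree there.

If $f(z)<f_{i+1}(z)$, then $f(z)=|z_j-t_k|-s_kt_k<0$ for some $k\ge i+2$ and $j\in J_k$. Thus $z_j>t_{i+1}$ and $f(x)-f(z)\le s_kz_j$. Take $\tau=(t_{i+1}-x_j)/(z_j-x_j)\in(0,1)$. Since $|x_j|\le t_{i+1}/K$, we have $\tau z_j\le(1+3/K)t_{i+1}$. Therefore
$$\tau\,(f(x)-f(z))\le s_k\Big(1+\frac3K\Big)t_{i+1}\le\Big(s_{i+1}-\frac1K\Big)t_{i+1}\le f_{i+1}(x)-f_{i+1}(x+\tau(z-x)).$$
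Lemma 2 proves the claim.

Now answer the $i$-th call using $f_{i+1}$, and regard the output as query $Q+1$. The $i$-th query depends only on the seed and on $J_1,\dots,J_i$. It has at most $4/t_1^2$ coordinates of absolute value at least $t_1/2$. So it fails to be $i$-blind with probability at most $4/(Bt_1^2)$.

With probability greater than $1/2$, the $i$-th query is $i$-blind for every $i$. In that case all replies are correct for $f$, and the output has error at least $1/8-1/(4K)>1/10$. □

## 5. Conclusion

Given a Lipschitz constant, polynomially many weak subdifferentials and function values suffice, in expectation, to find and certify an approximate global minimizer of any Lipschitz function on a convex body. The directional derivative assumption of [5] is not needed. Polynomial complexity is lost if the method is deterministic, or if it can only test weak subgradients one at a time.

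Two questions remain open. The first is the optimal dependence on $n$, which the lower bounds here do not determine. The second is which structured nonconvex classes allow the master problem of Proposition 1 to be solved efficiently.

## References

[1] Azimov, A., Gasimov, R., On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, *International Journal of Applied Mathematics, 1* (1999), 171–192.

[2] Bachoc, F., Cesari, T., Gerchinovitz, S., Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Advances in Neural Information Processing Systems, 34* (2021).

[3] Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., Zhang, S., Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo, *Conference on Learning Theory* (2022).

[4] Bertsimas, D., Vempala, S., Solving convex programs by random walks, *Journal of the ACM, 51* (2004), 540–556.

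[5] Dinc Yalcin, G., Weak subgradient method with path based target level algorithm for nonconvex optimization, *Commun. Fac. Sci. Univ. Ank. Ser. A1 Math. Stat., 71* (2022), 377–394.

[6] Dinc Yalcin, G., Kasimbeyli, R., Weak subgradient method for solving nonsmooth nonconvex optimization problems, *Optimization, 70* (2021), 1513–1553.

[7] Ding, Y., Yuan, Y., Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082 (2026).

[8] Gilks, W. R., Roberts, G. O., George, E. I., Adaptive direction sampling, *The Statistician, 43* (1994), 179–189.

[9] Goffin, J. L., Kiwiel, K. C., Convergence of a simple subgradient level method, *Mathematical Programming, 85* (1999), 207–211.

[10] Grünbaum, B., Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics, 10* (1960), 1257–1261.

[11] Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M., Deterministic nonsmooth nonconvex optimization, *Conference on Learning Theory* (2023).

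[12] Kasimbeyli, R., Mammadov, M., On weak subdifferentials, directional derivatives, and radial epiderivatives for nonconvex functions, *SIAM Journal on Optimization, 20* (2009), 841–855.

[13] Kornowski, G., The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837 (2026).

[14] Kornowski, G., Shamir, O., Oracle complexity in nonsmooth nonconvex optimization, *Journal of Machine Learning Research, 23* (2022).

[15] Lee, Y. T., Sidford, A., Vempala, S. S., Efficient convex optimization with membership oracles, *Conference on Learning Theory* (2018).

[16] Lemaréchal, C., Nemirovskii, A., Nesterov, Y., New variants of bundle methods, *Mathematical Programming, 69* (1995), 111–147.

[17] Nemirovski, A. S., Yudin, D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] Piyavskii, S. A., An algorithm for finding the absolute extremum of a function, *USSR Computational Mathematics and Mathematical Physics, 12* (4) (1972), 57–67.

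[19] Polyak, B. T., Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics, 9* (3) (1969), 14–29.

[20] Riesz, F., Sur un théorème de maximum de MM. Hardy et Littlewood, *Journal of the London Mathematical Society, 7* (1932), 10–13.

[21] Rubinov, A. M., Abstract Convexity and Global Optimization, Kluwer, 2000.

[22] Sukharev, A. G., Optimal strategies of the search for an extremum, *USSR Computational Mathematics and Mathematical Physics, 11* (4) (1971), 119–137.

[23] Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A., Complexity of finding stationary points of nonconvex nonsmooth functions, *International Conference on Machine Learning* (2020).

[24] Zhao, R., The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986 (2026).
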